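\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\med}{median}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\prob}{\mathrm{P}}

\begin{document}
\title[SPFQ with Finite Alphabets]{SPFQ with Finite Alphabets: Sharp Error Bounds and the Necessity of $\log\log N$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic path following quantization (SPFQ) rounds the $N$ weights of a neuron one at a time and feeds the error on $m$ data points back into the next rounding. Its known guarantees require an alphabet so large that the quantizer is unlikely ever to overload, which costs order $\log\log N$ bits per weight. We determine what happens with smaller alphabets. Let $h$ be the number of quantization steps between the largest weight and the end of the alphabet, multiplied by the ratio $\kappa<1$ of the shortest to the longest data column. We prove that the worst-case normalized mean square error is of order $m+Ne^{-4h^2}$, up to a factor polynomial in $h$ and $(1-\kappa)^{-1}$ in the second term. The lower bound uses only three distinct columns in $\R^3$. Consequently SPFQ needs order $\log\log N$ bits, and without control of the column norms no finite alphabet suffices. With perfect data alignment, the same holds for Gaussian weights and well-conditioned data. Finally, we show that the damped one-bit variant of SPFQ, which includes the self-balancing walk with clipped probabilities, loses a logarithmic factor for every choice of the damping.
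\end{abstract}
\maketitle

\section{Introduction}
Trained neural networks are commonly compressed by replacing their floating-point weights with elements of a small alphabet. Post-training methods do this with a modest amount of calibration data and no retraining. Several of the most successful ones \cite{LS,ZZS,GPTQ} rely on error feedback: the weights are rounded in sequence, and each is first adjusted to cancel the error made so far.

With a finite alphabet, an adjusted weight may fall outside the range of the quantizer, which then \emph{overloads} and returns its extreme value. Error analyses usually avoid this by enlarging the alphabet until overload is improbable. That leaves open whether the additional bits are needed by the algorithm or only by the proof. We answer this question for the SPFQ algorithm of J.~Zhang and Saab \cite{SPFQ}.

\subsection{Related work}
Let $X\in\R^{m\times N}$ be a data matrix with columns $X_t$, let $w\in\R^N$ be a neuron, and let $q$ be its quantized version. Greedy path following quantization was introduced in \cite{LS} and analyzed for random data in \cite{LS,ZZS}. SPFQ replaces its deterministic rounding by stochastic rounding. Using ideas from the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}, it is shown in \cite{SPFQ} that for arbitrary data and the infinite alphabet $\delta\Z$,
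\begin{equation}\label{eq:source}
\|Xw-Xq\|_2^2\lesssim \delta^2\, m\log N\,\max_t\|X_t\|_2^2
\end{equation}
with high probability. Theorems 4.1 and 4.2 of \cite{SPFQ} extend this to the alphabet $\{0,\pm\delta,\dots,\pm K\delta\}$ by a union bound over overload events. For Gaussian weights, and column norms comparable up to a factor $\sqrt{\log N}$, the conclusion is that $K\gtrsim\log N$ suffices. This is order $\log\log N$ bits.

H.~Zhang and Saab \cite{ZS} later obtained a one-bit scheme by dividing the feedback by a parameter of order $\log N$, again to exclude overload. The parameter of the self-balancing walk plays the same role. The preprint \cite{ADMR} asserts that this walk stays subgaussian with parameter $1$ if its probabilities are simply clipped. The argument there has a gap, which we do not claim to be the first to notice, and Theorem~\ref{thm:onebit} shows that the assertion itself is false.

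For the different algorithm OPTQ, examples on which a finite grid is harmful, or must be greatly enlarged, appear in \cite{QuIP,ZZCS}. Lower bounds for whole approximation classes are given in \cite{SZZ}. Those results do not address SPFQ. Moreover, a lower bound of our kind has to be specific to the algorithm. The Gram--Schmidt walk \cite{BDGL} rounds any $w\in[-1,1]^N$ to signs with mean square error $O(m\max_t\|X_t\|_2^2)$. For $w=0$ this is possible online \cite{KRR}, and even in linear time \cite{AA}.

\subsection{Contributions and organization}
Suppose that $\|w\|_\infty\le B\delta$ and that every column is at least $\kappa$ times as long as the longest. Let $\mathcal E$ be the worst-case mean square error of SPFQ in units of $\delta^2\max_t\|X_t\|_2^2$, as defined in Section~\ref{sec:setup}, and put $h=\kappa(K-B)$. Our main result is that for $3\le m\le N$, $0<\kappa<1$ and $B,h\ge\frac12$,
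\begin{equation}\label{eq:main}
m+\frac{Ne^{-4h^2}}{\bigl(h^4+(1-\kappa)^{-1}\bigr)^{7}}\ \lesssim\ \mathcal E\ \lesssim\ m+Ne^{-4h^2}.
\end{equation}
For fixed $\kappa$, the error therefore drops to order $m$ at
\[
K= B+\frac1{2\kappa}\sqrt{\log(N/m)},
\]
and at most one integer value of $K$ is left undecided when $N/m$ is large.

In Section~\ref{sec:upper} we prove the upper bound, by an argument that allows overloads to occur. It also gives a full-network bound for finite alphabets. In Section~\ref{sec:lower} we prove the lower bound. One consequence is that, for every $K$, there are data and a neuron with a single nonzero weight for which the normalized square error is at least $cN$, with $c$ independent of $K$.

In Section~\ref{sec:gauss} we transfer the lower bound to the setting of \cite[Theorem 4.2]{SPFQ}: Gaussian weights, perfect data alignment and bounded condition number. For $\kappa=1/\sqrt{\log N}$ and $\delta=1$, the number of bits needed for \eqref{eq:source} is $\log_2\log N+o(1)$. In Section~\ref{sec:onebit} we show that the damped one-bit scheme has worst-case mean square error at least of order $m\log(N/m)$, however the damping is chosen.

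The lower bounds concern worst-case data, and their constants are small and not optimized. We make no lower-bound claim for independent Gaussian weights that are rounded without the $\ell_\infty$-minimizing alignment step.

\section{Stochastic Quantization with a Finite Alphabet}\label{sec:setup}
\subsection{Notation and preliminaries}
The letters $c,C$ stand for positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim$ hide such constants. Logarithms are natural unless a base is shown. We write $x_+=\max\{x,0\}$ and $\clip_g(x)=\med(-g,x,g)$.

Let $\A_K^\delta=\{k\delta:k\in\Z,\ |k|\le K\}$ with $K\ge1$. As in \cite{SPFQ}, we count this as $b=\log_2K+1$ bits. The stochastic quantizer can be realized as
\[
\Q(v)=\delta\clip_K\bigl(\lfloor v/\delta+U\rfloor\bigr),
\]
with a fresh uniform variable $U\in[0,1)$ at each call. It \emph{overloads} when $|v|>K\delta$, and otherwise the clipping has no effect. In both cases $\E\Q(v)=\clip_{K\delta}(v)$.

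We use two classical inequalities. By Hoeffding's lemma, a centered variable $r$ with values in an interval of length $d$ satisfies $\E e^{\zeta r}\le e^{\zeta^2d^2/8}$. By the Azuma--Hoeffding inequality, if each increment of a martingale lies, given the past, in an interval of length $d$, then $\prob(\max_{i\le J}(M_i-M_0)\ge x)\le e^{-2x^2/(Jd^2)}$.

\subsection{SPFQ}
For a matrix $X$ with nonzero columns, the quantization phase of SPFQ is
\begin{equation}\label{eq:spfq}
\begin{cases}
u_0=0\in\R^m,\\
q_t=\Q\Bigl(w_t+\dfrac{\langle X_t,u_{t-1}\rangle}{\|X_t\|_2^2}\Bigr),\\
u_t=u_{t-1}+(w_t-q_t)X_t,
\end{cases}
\end{equation}
so that $u_N=Xw-Xq$. Inside a network, it is run on the activations $\widetilde X$ of the partly quantized network and on an aligned neuron $\widetilde w$. \emph{Perfect data alignment} \cite[Algorithm 1]{SPFQ} takes $\widetilde w$ to be a solution of
\begin{equation}\label{eq:align}
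\min\|\widetilde w\|_\infty\quad\text{subject to}\quad\widetilde X\widetilde w=Xw.
\end{equation}
In the first layer $\widetilde X=X$. There, approximate data alignment \cite[Algorithm 2]{SPFQ} returns $\widetilde w=w$, so that version of SPFQ is exactly \eqref{eq:spfq}.

Define the \emph{norm ratio} of $X$ to be $\min_t\|X_t\|_2/\max_t\|X_t\|_2$, and the \emph{headroom} of $(X,w)$ to be
\[
\min_t\ \frac{\|X_t\|_2}{\max_s\|X_s\|_2}\Bigl(K-\frac{|w_t|}{\delta}\Bigr).
\]
The worst-case error of \eqref{eq:spfq} is
\[
\mathcal E=\mathcal E(m,N,K,B,\kappa):=\sup\frac{\E\|Xw-Xq\|_2^2}{\delta^2\max_t\|X_t\|_2^2},
\]
where $X\in\R^{m\times N}$ has norm ratio at least $\kappa$ and $\|w\|_\infty\le B\delta$. For $B\le K$, these inputs have headroom at least $\kappa(K-B)$. Rescaling $X$, or $w$ and $\delta$ together, does not change the quotient.

\section{Error Bounds for SPFQ with Overload}\label{sec:upper}
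Without overload, a step of \eqref{eq:spfq} is a projection followed by centered noise. This structure is the basis of the inductions in \cite{ALS,SPFQ}, and of the moment generating function version in \cite{DM}. The next lemma bounds the cost of overload in such an induction. Although the relevant Gaussian tail is $e^{-2h^2}$, only its square enters.

\begin{lemma}[One step]\label{lem:step}
Let $\delta=1$, $h\ge\frac12$ and $\alpha=(1+h^{-2})/8$. Suppose that $\|X_t\|_2\le1$ and $\|X_t\|_2(K-|w_t|)\ge h$. If $\E e^{\langle z,u_{t-1}\rangle}\le Me^{\alpha\|z\|_2^2}$ for all $z\in\R^m$, then
\[
\E e^{\langle z,u_t\rangle}\le\bigl(1+220e^{-4h^2}\bigr)Me^{\alpha\|z\|_2^2}\qquad\text{for all }z\in\R^m.
\]
\end{lemma}

\begin{proof}
Put $\ell=\|X_t\|_2$, $x=X_t/\ell$, $s=\langle x,u_{t-1}\rangle$ and $v=w_t+s/\ell$. Then
\[
u_t=(u_{t-1}-sx)+rx,\qquad r=\ell(v-q_t).
\]
Write $z=z'+\zeta x$ with $z'\perp x$. The case $\zeta=0$ is immediate. Changing the signs of both $X_t$ and $w_t$ preserves the law of $u_t$, so we may assume $\zeta>0$.

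We claim that for every $\lambda\ge\zeta$,
\begin{equation}\label{eq:cond}
\E(e^{\zeta r}\mid u_{t-1})\le e^{\zeta^2/8}+\frac\zeta\lambda e^{\lambda(s-h)}.
\end{equation}
If $|v|\le K$, this follows from Hoeffding's lemma. If $v<-K$, then $r<0$. If $v>K$, then $r=s-\ell(K-w_t)\le s-h$, and convexity gives $e^{\zeta r}\le1-\frac\zeta\lambda+\frac\zeta\lambda e^{\lambda r}$. This proves \eqref{eq:cond}.

Multiply \eqref{eq:cond} by $e^{\langle z',u_{t-1}\rangle}$, take expectations, and apply the hypothesis to $z'$ and to $z'+\lambda x$. We get $\E e^{\langle z,u_t\rangle}\le FMe^{\alpha\|z\|_2^2}$ with
\[
F=e^{-\zeta^2/(8h^2)}+\frac\zeta\lambda e^{\alpha(\lambda^2-\zeta^2)-\lambda h}.
\]
Let $\lambda_0=h/(2\alpha)$ and $\chi=e^{-h^2/(4\alpha)}$. If $\zeta>\lambda_0$, take $\lambda=\zeta$ to get $F\le1+e^{-\zeta h}\le1+\chi^2$. Otherwise take $\lambda=\lambda_0$ and put $y=\zeta/\lambda_0\le1$. Since $\lambda_0^2/(8h^2)=2(1+h^{-2})^{-2}\ge\frac2{25}$,
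\[
F\le e^{-2y^2/25}+y\chi\le1-\frac{y^2}{16}+y\chi\le1+4\chi^2.
\]
Finally $\chi^2=\exp(-4h^2/(1+h^{-2}))\le e^4e^{-4h^2}$, and $4e^4<220$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that $(X,w)$ has headroom at least $h\ge\frac12$. Put
\[
\sigma^2=(1+h^{-2})\,\delta^2\max_t\|X_t\|_2^2,\qquad\Lambda=220Ne^{-4h^2}.
\]
Then the output of \eqref{eq:spfq} satisfies $\E\|Xw-Xq\|_2^2\le\sigma^2(m+\Lambda)$. For $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\|Xw-Xq\|_2^2\le\sigma^2\bigl(m+\Lambda+\log(1/\gamma)\bigr).
\]
\end{theorem}

\begin{proof}
After rescaling, $N$ applications of Lemma~\ref{lem:step} give $\E e^{\langle z,u_N\rangle}\le\exp(\Lambda+\sigma^2\|z\|_2^2/8)$. Take $z=\sqrt2\,G/\sigma$ with $G\sim\mathcal N(0,I_m)$ independent of $u_N$, and average over $G$:
\[
\E\exp(\|u_N\|_2^2/\sigma^2)\le e^\Lambda\,\E e^{\|G\|_2^2/4}=2^{m/2}e^\Lambda.
\]
The two claims follow from Jensen's and Markov's inequalities.
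\end{proof}

The layer-by-layer recursion of \cite[Corollary 3.4]{SPFQ} now applies with finite alphabets. Let $\Phi$ be an $L$-layer ReLU network of widths $N_0,\dots,N_L$. Let $\widetilde\Phi$ be obtained by SPFQ with perfect data alignment and step size $\delta$, and let $X^{(i)},\widetilde X^{(i)}$ be the activations of the two networks after layer $i$. Call layer $i$ \emph{admissible} if, for each of its neurons, \eqref{eq:align} is feasible and $(\widetilde X^{(i-1)},\widetilde w)$ has headroom at least $\frac12\sqrt{\log(e+N_{i-1}/m)}$.

\begin{corollary}
Let $\Delta=C\delta\sqrt{m+\log(\sum_iN_i/\gamma)}$. Outside an event of probability at most $\gamma$, if all layers are admissible, then
\[
\max_j\|\Phi(X)_j-\widetilde\Phi(X)_j\|_2\le\sum_{i=0}^{L-1}\Delta^{L-i}\max_j\|X^{(i)}_j\|_2.
\]
\end{corollary}

\begin{proof}
Admissibility of layer $i$ is determined before that layer is rounded, and it implies $\Lambda\le220m$. Condition on the earlier layers, apply Theorem~\ref{thm:upper}, and take a union bound over all neurons. Since ReLU is $1$-Lipschitz, $E_i:=\max_j\|X_j^{(i)}-\widetilde X_j^{(i)}\|_2$ satisfies
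\[
E_i\le\Delta\max_j\|\widetilde X_j^{(i-1)}\|_2\le\Delta\bigl(\max_j\|X_j^{(i-1)}\|_2+E_{i-1}\bigr).
\]
Iterate, starting from $E_0=0$.
\end{proof}

\section{Lower Bounds for SPFQ with Finite Alphabets}\label{sec:lower}
An overloaded step never increases $\|u_t\|_2$, so the damage has to be indirect. We use two nearly parallel columns to give the second coordinate of the error a centered but skewed distribution. A third column, the \emph{probe}, tries to cancel that coordinate. Overload cuts off more of the right tail than of the left, so the correction has a nonzero mean. The probe also has a very small third coordinate, in which this bias accumulates. The mechanism resembles the rectification of noise in a Brownian ratchet \cite{Rei}.

\subsection{An urn with a skewed stationary law}
Fix an integer $n\ge1$ and $\tau\in(0,1)$. Let $S$ be the intersection of $(-1,n+1)$ with a translate of $\Z$. Consider the Markov chain
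\begin{equation}\label{eq:urn}
j\longmapsto j-\Bigl\lfloor\frac{j-nI}{n+1}+U\Bigr\rfloor,
\end{equation}
where $I\sim\mathrm{Bernoulli}(\tau)$ and the uniform variable $U\in[0,1)$ are independent. When $S\subset\Z$ this is a lazy Ehrenfest urn, whose stationary law is binomial. We need all translates because the probe shifts the lattice.

\begin{lemma}[Mixing]\label{lem:mix}
The chain \eqref{eq:urn} stays in $S$ and has a unique stationary law $\pi$, whose mean is $n\tau$. From any initial state, it can be coupled with a stationary copy $j'$ so that $\E|j_T-j'_T|\le(n+2)e^{-T/(n+1)}$.
\end{lemma}

\begin{proof}
The fraction in \eqref{eq:urn} lies in $(-1,1)$, so the steps are $0$ or $\pm1$. A downward step requires $j>0$, and an upward step requires $j<n$. Thus the finite set $S$ is preserved. The mean step is $-(j-n\tau)/(n+1)$, which identifies the stationary mean.

Run two copies with the same $I$ and $U$. If they differ by an integer $k\ge0$, the floors differ by at most $\lceil k/(n+1)\rceil\le k$, so their order is preserved. Hence their expected distance is multiplied by $1-\frac1{n+1}$ at each step. This proves both the bound and uniqueness.
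\end{proof}

The next estimate is proved in Appendix~\ref{app:bias}.

\begin{lemma}[Clipping bias]\label{lem:bias}
There are absolute constants $C_0\ge1$ and $c_0\in(0,\frac12)$ with the following property. Let $g\ge\frac12$, $n\ge C_0g^4$ and
\[
\tau\in\mathcal I_g:=\Bigl[\frac{g^2}{2g^2+200},\ \frac{g^2}{2g^2+100}\Bigr].
\]
For every choice of $S$, the variable $Y=(j-n\tau)/\sqrt n$ with $j\sim\pi$ satisfies
\[
-\E\clip_g(Y)\ge4c_0n^{-2}e^{-2g^2}.
\]
\end{lemma}

\subsection{The construction}\label{sec:construction}
Take $\delta=1$. Let $B\ge0$ and $\kappa\in(0,1)$ satisfy $h=\kappa(K-B)\ge\frac12$, and define
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{Ne^{-4h^2}}{\bigl(h^4+(1-\kappa)^{-1}\bigr)^7}.
\end{equation}
We assume that $C_0$ is large, and then that $\Gamma$ exceeds a sufficiently large absolute constant. Set
\begin{gather*}
n=\lceil4C_0h^4+(1-\kappa)^{-1}\rceil,\qquad\ell=\kappa\sqrt{1+1/n},\qquad g=\ell(K-B),\\
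\epsilon=c_0n^{-2}e^{-2g^2},\qquad T=\lceil(n+1)\log((n+2)/\epsilon)\rceil.
\end{gather*}
Then $\kappa\le1-\frac1n$, $\ell\le1$, $n\ge C_0g^4$, $h^2\le g^2\le h^2+1$ and $T\lesssim n^{3/2}$. Let $J$ be the largest even integer with $J(4T+1)\le N/2$, and put $\phi=(Jn)^{-1/2}$. Since $J\gtrsim Nn^{-3/2}$,
\begin{equation}\label{eq:J}
J\epsilon^2/n\gtrsim\Gamma,\qquad\text{and in particular}\quad1/J\le\epsilon.
\end{equation}

The three columns are
\[
e_1=(1,0,0),\qquad a=(1,n^{-1/2},0),\qquad p=\ell\,(0,1,\phi).
\]
The longest is $a$, and all have norm at least $\ell=\kappa\|a\|_2$. Fix $0\le\omega\le\min\{\epsilon,K-1\}$. A \emph{round} consists of the columns $e_1,e_1,a,a$ with weights $\omega,-\omega,\omega,-\omega$. A \emph{block} consists of $T$ rounds followed by the probe $p$, with any fixed weight in $[B-\omega,B+\omega]$. This section needs only $\omega=0$, and the general case is used in Section~\ref{sec:gauss}.

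Fix $\tau\in\mathcal I_g$. Call a state $u=(\xi,y,z)$ \emph{regular} if
\[
\xi\in\tau+\Z,\qquad|\xi|<2,\qquad j:=n\tau+\sqrt n\,y\in(-1,n+1).
\]
Since $\frac1{802}\le\tau\le\frac12$ and $n$ is large, the permitted values of $y$ form an interval that contains $[-2,2]$ and lies in $[-\sqrt n,\sqrt n]$.

\begin{lemma}[One round]\label{lem:round}
A round of \eqref{eq:spfq} preserves regularity, leaves $z$ unchanged, and moves $j$ by one step of \eqref{eq:urn}.
\end{lemma}

\begin{proof}
Consider two consecutive steps with the same column $x$ and weights $\omega,-\omega$. Suppose that $v=\langle x,u\rangle/\|x\|_2^2$ satisfies $|v|<2$. The first output is $q'=\Q(v+\omega)$, and the second argument of the quantizer is $v-q'$. Whether or not the first step overloads, $|v-q'|\le1+\omega\le K$. So the second output is $\lfloor v-q'+U\rfloor$, and the two steps together send $u$ to $u-\lfloor v+U\rfloor x$.

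For $x=e_1$ we have $v=\xi$. The first pair of steps therefore replaces $\xi$ by $\tau-I$, where $I\sim\mathrm{Bernoulli}(\tau)$ is independent of the past. For $x=a$ we then have
\[
v=\frac{\tau-I+y/\sqrt n}{1+1/n}=\frac{j-nI}{n+1}\in(-1,1).
\]
The second pair subtracts $\lfloor v+U\rfloor\in\{0,\pm1\}$ from both the first coordinate and $j$. This is \eqref{eq:urn}, and the new state is regular by Lemma~\ref{lem:mix}.
\end{proof}

\begin{proposition}\label{prop:ratchet}
Start the iteration \eqref{eq:spfq} at a point of $[-1,1]^3$ whose first coordinate lies in $\tau+\Z$, and run it through $J$ blocks. With probability at least $1-2e^{-c\Gamma}$, the third coordinate of the final state is at least $c\sqrt\Gamma$.
\end{proposition}

\begin{proof}
Consider a probe with weight $w$ and output $q$, applied at the state $(\xi,y,z)$. Put
\[
s=\frac{y+\phi z}{1+\phi^2},\qquad D=\ell(w-q).
\]
Then $q=\Q(w+s/\ell)$, and the new state is $(\xi,y+D,z+\phi D)$. Note that $|w|\le K$, since $K-B\ge\frac12$.

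We first show by induction that the states between rounds and probes are regular, and that $|D|\le2\sqrt n$ at every probe. The initial state is regular, and Lemma~\ref{lem:round} handles the rounds. At a probe, the induction hypothesis gives $|z|\le1+2J\phi\sqrt n$, and hence
\[
|s-y|\le\phi|z|+\phi^2|y|\le4/\sqrt n\le1.
\]
Without overload, $|s+D|\le\ell\le1$, so $|y+D|\le2$. With overload, $D$ lies between $0$ and $-s$, so $y+D$ lies between $y$ and $y-s\in[-1,1]$. In both cases the new state is regular, and $|D|\le|s|+1\le2\sqrt n$.

Next we bound the drift. Given the state just before the probe,
\[
\E D=-\med\bigl(-\ell(K+w),\ s,\ \ell(K-w)\bigr).
\]
The three arguments are at most $-g+\omega$, $y+\phi z_++1/J$ and $g+\omega$, respectively. The median is monotone in each argument and commutes with translations. Therefore
\[
\E D\ge-\clip_g(y)-\phi z_+-\omega-1/J\ge-\clip_g(y)-\phi z_+-2\epsilon.
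\]
Let $\F_i$ be the history through block $i$, let $z_i$ be the third coordinate after that block, and let $D_i$ be the value of $D$ at its probe. Given $\F_{i-1}$, the rounds of block $i$ run \eqref{eq:urn} for $T$ steps on a fixed set $S$. By Lemma~\ref{lem:mix} and the choice of $T$, the conditional mean of $\clip_g(y)$ is within $\epsilon$ of its stationary value. That value is at most $-4\epsilon$ by Lemma~\ref{lem:bias}. Thus
\begin{equation}\label{eq:drift}
z_i=z_{i-1}+\phi D_i,\qquad\E(D_i\mid\F_{i-1})\ge\epsilon-\phi(z_{i-1})_+.
\end{equation}

Finally, put $Z=J\phi\epsilon/4$. By \eqref{eq:J}, $Z^2=J\epsilon^2/(16n)\gtrsim\Gamma$, so we may assume $Z\ge2$. The increments of the martingale
\[
M_i=z_0+\phi\sum_{k\le i}\bigl(D_k-\E(D_k\mid\F_{k-1})\bigr)
\]
lie conditionally in intervals of length $4/\sqrt J$. Hence $\max_{i\le J}|M_i|\le Z$ with probability at least $1-2e^{-Z^2/32}$. On this event, \eqref{eq:drift} shows that $\bar z_i=z_i-M_i$ satisfies
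\[
\bar z_0=0,\qquad\bar z_i\ge f(\bar z_{i-1}),\qquad f(x):=x+\phi\epsilon-\phi^2(x+Z)_+.
\]
The function $f$ is increasing. For $x\le2Z$ we have $f(x)\ge x+\phi\epsilon/2$, because $3\phi^2Z=3\phi\epsilon/(4n)$. By induction, $\bar z_i\ge i\phi\epsilon/2$ for $i\le J$. It follows that $z_J\ge2Z-Z=Z$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $K\ge1$, $B\ge0$, $\delta>0$ and $\kappa\in(0,1)$. Suppose that $h=\kappa(K-B)\ge\frac12$ and that $\Gamma$ in \eqref{eq:Gamma} is at least $C$. There are a matrix $X\in\R^{3\times N}$, with three distinct columns and norm ratio at least $\kappa$, and a neuron with $\|w\|_\infty\le\delta\max\{B,\frac12\}$, such that \eqref{eq:spfq} gives
\[
\|Xw-Xq\|_\infty^2\ge c\,\Gamma\,\delta^2\max_t\|X_t\|_2^2
\]
with probability at least $1-2e^{-c\Gamma}$. If $B=0$, the neuron has exactly one nonzero entry.
\end{theorem}

\begin{proof}
Rescale so that $\delta=1$. Begin with the column $e_1$ and a weight $\tau\in\mathcal I_g$, so that $u_1$ is $\tau e_1$ or $(\tau-1)e_1$. Continue with $J$ blocks with $\omega=0$. Fill the remaining positions with $e_1$ and weight $0$, which does not affect the third coordinate. Now apply Proposition~\ref{prop:ratchet}.
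\end{proof}

\begin{corollary}\label{cor:main}
$(a)$ The bounds \eqref{eq:main} hold whenever $3\le m\le N$, $0<\kappa<1$ and $B,h\ge\frac12$.

\noindent$(b)$ Fix $\kappa\in(0,1)$ and $B\ge\frac12$, let $m\ge3$, and put
\[
K_*=\Bigl\lceil B+\frac1{2\kappa}\sqrt{\log(N/m)}\Bigr\rceil.
\]
As $N/m\to\infty$, we have $\mathcal E\lesssim m$ for $K\ge K_*$, while $\mathcal E/m\to\infty$ for $B+\frac1{2\kappa}\le K\le K_*-2$.

\noindent$(c)$ For every $K\ge1$ and $N\ge C$, there are $X\in\R^{3\times N}$ and a neuron with one nonzero entry, of size at most $\delta/2$, such that $\E\|Xw-Xq\|_2^2\ge cN\delta^2\max_t\|X_t\|_2^2$.
\end{corollary}

\begin{proof}
$(a)$ The upper bound is Theorem~\ref{thm:upper}. Unit columns with weight $0$, followed by $e_1,\dots,e_m$ with weight $\delta/2$, give $\mathcal E\ge m/4$. This suffices when $\Gamma<C$. Otherwise Theorem~\ref{thm:lower}, with zero rows appended, also gives $\mathcal E\gtrsim\Gamma$.

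$(b)$ If $K\ge K_*$, then $Ne^{-4h^2}\le m$. If $K\le K_*-2$, then $h\le\frac12\sqrt{\log(N/m)}-\kappa$, so
\[
Ne^{-4h^2}/m\ge\exp\bigl(4\kappa\sqrt{\log(N/m)}-4\bigr).
\]
This grows faster than the denominator in \eqref{eq:main}.

$(c)$ Apply Theorem~\ref{thm:lower} with $B=0$ and $\kappa=1/(2K)$. Then $h=\frac12$ and $\Gamma\gtrsim N$.
\end{proof}

\paragraph{\bf Remarks on the lower bounds.}
Rounding each weight independently and without bias has mean square error at most $\frac14N\delta^2\max_t\|X_t\|_2^2$. By part $(c)$, feedback improves on this by at most a constant factor in the worst case, however large the finite alphabet is. A condition on the column norms, such as the one in \cite[Section 4]{SPFQ}, is therefore necessary.

\section{Lower Bounds for SPFQ with Gaussian Weights}\label{sec:gauss}
The bit count in \cite{SPFQ} is derived for Gaussian weights and perfect data alignment. One might hope that random weights disrupt a periodic construction. However, minimizing the $\ell_\infty$ norm can remove almost all of their randomness: a fourth row of the data suffices to force the sign pattern that we need.

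\begin{theorem}\label{thm:gauss}
Let $K\ge2$, $\kappa\in(0,1)$ and $1\le\delta\le\sqrt N$. Suppose that $h=\kappa K\ge\frac12$ and $\Gamma\ge C$. There is a matrix $X\in\R^{4\times N}$, with norm ratio at least $\kappa$ and condition number at most $3$, for which the following holds. Let the first layer $W\in\R^{N\times N_1}$ have i.i.d.\ $\mathcal N(0,1)$ entries. Let $Q$ be produced by SPFQ with perfect data alignment and alphabet $\A_K^\delta$, for any choice of minimizers in \eqref{eq:align}. Then
\[
\max_{j\le N_1}\|XW_j-XQ_j\|_2^2\ge c\,\Gamma\,\delta^2\max_t\|X_t\|_2^2
\]
with probability at least $1-e^{-cN_1/h^2}$.
\end{theorem}

\begin{proof}
Use the parameters of Section~\ref{sec:construction} with $B=0$, and let $x_t\in\R^3\subset\R^4$ be the columns of the $J$ blocks. Assign the signs $\sigma_t=+,-,+,-$ within each round, and alternating signs to the probes. Since $J$ is even,
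\begin{equation}\label{eq:cancel}
\sum_t\sigma_tx_t=0.
\end{equation}
Let $N'=\lfloor N/8\rfloor$. The first $N-J(4T+1)\ge N/2$ columns of $X$ are standard basis vectors, with $e_4$ occurring exactly $N'$ times and each of $e_1,e_2,e_3$ at least $N'$ times. The remaining columns are $x_t+\eta\sigma_te_4$, where $0<\eta\le1/n$ is fixed below.

The largest squared column norm is $1+\frac1n+\eta^2$. Since $\ell^2=\kappa^2(1+\frac1n)$ and $\kappa^2(1+\frac2n)\le1$, the norm ratio is at least $\kappa$. The eigenvalues of $XX^\top$ lie between $N'$ and $(1+\frac2n)N$, so the condition number is at most $3$.

Fix a neuron $w\sim\mathcal N(0,I_N)$ and let $G=Xw/\sqrt N$. Consider the event
\[
\mathcal G=\bigl\{|G_1|,|G_2|,|G_3|\le1,\quad2\le G_4\le3,\quad(Xw)_1/\delta\in\mathcal I_g+\Z\bigr\}.
\]
The density of $G$ is at least $c$ on $[-3,3]^4$. The last condition is periodic in $G_1$, with period $\delta/\sqrt N\le1$. Hence $\prob(\mathcal G)\gtrsim|\mathcal I_g|\gtrsim h^{-2}$.

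Suppose that $\mathcal G$ occurs. Let $\omega_0$ be $(Xw)_4$ divided by the $\ell_1$ norm of the fourth row of $X$. That norm lies in $[N',2N']$, so $\sqrt N/N'\le\omega_0\le3\sqrt N/N'$. By H\"older's inequality, each feasible $\widetilde w$ has $\|\widetilde w\|_\infty\ge\omega_0$. Equality forces $\widetilde w_t=\omega_0$ on the copies of $e_4$ and $\widetilde w_t=\omega_0\sigma_t$ on the blocks. By \eqref{eq:cancel}, these entries contribute nothing to the first three rows. Equality is attained by dividing $(Xw)_i$ evenly among the initial copies of $e_i$, for $i\le3$. Thus every minimizer has the forced entries, and its entries on the initial copies of $e_1$ sum to $(Xw)_1$.

Measure weights and errors in units of $\delta$, and put $\omega=\omega_0/\delta$. Then $\omega\lesssim N^{-1/2}$, so $\omega\le\min\{\epsilon,K-1\}$ by \eqref{eq:J}. While the initial basis vectors are processed, every argument of the quantizer has size at most $1+\omega\le K$, and the state stays in $[-1,1]^4$. At the end of this stage its first coordinate is congruent to $(Xw)_1/\delta$ modulo $1$.

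If the terms $\eta\sigma_te_4$ were now deleted and the weights kept, Proposition~\ref{prop:ratchet} would make the final third coordinate at least $c\sqrt\Gamma$ with probability at least $\frac34$. Couple that run with the true run by using the same uniform variables. As long as their outputs agree, their quantizer arguments differ by at most $C'\eta$, where $C'$ depends only on $N,K,\kappa$. So the outputs ever disagree with probability at most $NC'\eta$. Fix $\eta$ so that this is at most $\frac14$. When all outputs agree, so do the third coordinates.

Each neuron satisfying $\mathcal G$ therefore has the claimed error with conditional probability at least $\frac12$. The events $\mathcal G$ and the roundings are independent across neurons, which completes the proof.
\end{proof}

We can now count the bits when the column norms differ by a factor of at most $\sqrt{\log N}$, the regime considered at the end of \cite[Section 4]{SPFQ}.

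\begin{corollary}
Fix $\varepsilon\in(0,\frac12)$. Quantize an $N\times N$ standard Gaussian first layer by SPFQ with perfect data alignment and $\delta=1$. Consider data with $\max_t\|X_t\|_2=1$ and norm ratio at least $1/\sqrt{\log N}$. As $N\to\infty$:

\noindent$(a)$ If $K\ge(\frac12+\varepsilon)\log N$, then for every such $X$, with probability tending to one, all neurons have square error $O(m+\log N)$.

\noindent$(b)$ If $2\le K\le(\frac12-\varepsilon)\log N$, then for some such $X$ with $m=4$ and condition number at most $3$, with probability tending to one, some neuron has square error at least $N^\varepsilon$.

\noindent Thus the threshold for \eqref{eq:source} is $b=\log_2\log N+o(1)$ bits.
\end{corollary}

\begin{proof}
$(a)$ With probability tending to one, $\|\widetilde w\|_\infty\le\|w\|_\infty\le3\sqrt{\log N}$ for all neurons. The headroom is then at least $(\frac12+\varepsilon)\sqrt{\log N}-3\ge\frac12\sqrt{\log N}$. Apply Theorem~\ref{thm:upper} with $\gamma=N^{-2}$.

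$(b)$ Apply Theorem~\ref{thm:gauss} with $\kappa=\max\{1/\sqrt{\log N},1/(2K)\}$, and rescale $X$. For large $N$ we have $4h^2\le(1-2\varepsilon)^2\log N$, so $\Gamma\ge N^{2\varepsilon-o(1)}$.
\end{proof}

\section{Lower Bounds for One-Bit SPFQ with Damping}\label{sec:onebit}
Restricting the scheme of \cite{ZS} to two levels, and scaling them to $\pm1$, gives the rule
\begin{equation}\label{eq:onebit}
q_t\in\{\pm1\},\qquad\E(q_t\mid u_{t-1})=\clip_1\Bigl(w_t+\frac{\langle X_t,u_{t-1}\rangle}{\theta\|X_t\|_2^2}\Bigr),
\end{equation}
with damping $\theta\ge1$ and $u_t$ as in \eqref{eq:spfq}. For $w=0$ and unit columns, this is the self-balancing walk of \cite{ALS} with its probabilities clipped to $[0,1]$.

Here one repeated column already produces a bias. Consider the walk on $\tau+\Z$ whose step from $y$ is $\pm1$ with mean $-\clip_1(y/\theta)$. It has one finite recurrent class, of period two. Conditioning its stationary law on the two parity classes gives mean steps $\beta$ and $-\beta$. We compute $\beta$ through an alternating sum, in the spirit of the parity obstruction to Gaussian-preserving $\pm1$ walks noted in \cite{LSS}.

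\begin{lemma}\label{lem:parity}
For every $\theta\ge1$ there is $\tau\in[0,1)$ for which $|\beta|\ge e^{-C\theta}$.
\end{lemma}

\begin{proof}
The recurrent states are $y_0<\dots<y_{k+1}$, where $y_0=-\theta-x'$ and $y_{k+1}=\theta+x$ with $x,x'\in[0,1)$. Choosing $\tau$ amounts to choosing $x,x'$ so that $k+1=2\theta+x+x'$ is an integer.

Let $f_i$ be the stationary probability of a transition from $y_i$ to $y_{i+1}$, which equals that of the reverse transition. Then $\sum_{i=0}^kf_i=\frac12$ and $|\beta|=2|\sum_{i=0}^k(-1)^if_i|$. For $1\le i\le k$,
\begin{equation}\label{eq:flow}
(\theta+y_i)f_i=(\theta-y_i)f_{i-1},\qquad\text{that is,}\qquad(i-x')f_i=(k+1-i-x)f_{i-1}.
\end{equation}
Since $(\theta+y_i)+(\theta-y_{i+1})=2\theta-1$, the alternating sum telescopes:
\[
(2\theta-1)\sum_{i=0}^k(-1)^if_i=-x'f_0-(-1)^kxf_k.
\]

If $2\theta$ is at distance at least $0.01$ from $\Z$, choose $x'=0$, so that $x\in[0.01,0.99]$. Otherwise choose $x=\frac14$, so that $x'\in(0.74,0.76)$ and $k\ge2$. In the second case \eqref{eq:flow} gives
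\[
\frac{x'f_0}{xf_k}=\frac{x'}x\prod_{i=1}^k\frac{i-x'}{i-x}\le\frac{x'(1-x')(2-x')}{x(1-x)(2-x)}<\frac34.
\]
In both cases $|\beta|\gtrsim f_k/\theta$. By \eqref{eq:flow} again, $f_{i-1}/f_k\le k\binom{k-1}{i-1}/(1-x)$ for $1\le i\le k$. Summing gives $f_k\gtrsim2^{-k}/k$, and $k\le2\theta+1$.
\end{proof}

\begin{theorem}\label{thm:onebit}
There is an absolute constant $C_1$ with the following property. For every $\theta\ge1$ and $N\ge e^{C_1\theta}$, there are unit vectors $X_1,\dots,X_N\in\R^2$ such that \eqref{eq:onebit} with $w=0$ satisfies
\[
\prob\bigl(\|Xq\|_\infty^2\ge e^{-C_1\theta}N\bigr)\ge1-\exp(-e^{-C_1\theta}N).
\]
\end{theorem}

\begin{proof}
Take $\tau$ and $\beta$ from Lemma~\ref{lem:parity}. The walk on $\tau+\Z$ moves upward from $y\le0$, and downward from $y>0$, with probability at least $\frac12$. If $|y|\le\theta+2$, then $T_0=\lceil\theta\rceil+2$ such moves lead to a point of $(-1,1]$ determined by parity alone. Two copies of equal parity can thus be coupled to meet with probability at least $2^{-T_0}$ in every $T_0$ steps. Hence there is an odd $T\le e^{C\theta}$ such that, after $T$ steps from any $|y|\le\theta+2$, the walk is within $|\beta|/8$ in total variation of its stationary law conditioned on the appropriate parity.

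Put $J=\lfloor(N-1)/(T+1)\rfloor$, $\eta=|\beta|/(8(T+1))$ and $\phi^2=\eta/(4J)$. For large $C_1$ we have $J\ge\max\{\theta+2,4/\eta\}$. Let $X_1=(\tau,\sqrt{1-\tau^2})$. Follow it with $J$ blocks, each consisting of $T$ copies of $e_1$ and one probe $(\sqrt{1-\phi^2},\phi)$. Fill the remaining positions with $e_1$. By the symmetry $u\mapsto-u$, we may condition on $u_1=X_1$.

Let $y_t=\tau-\sum_{s=2}^tq_s$, and let $S_t$ be the sum of $-q_s$ over the probes up to time $t$. Then
\[
u_t=\bigl(y_t-(1-\sqrt{1-\phi^2})S_t,\ \sqrt{1-\tau^2}+\phi S_t\bigr).
\]
As long as $|y_t|\le\theta+2$, it follows that
\[
|\langle X_{t+1},u_t\rangle-y_t|\le3J\phi^2+\phi\le\eta.
\]
In particular $y_t$ surely moves towards the origin when $|y_t|\ge\theta+1$, so $|y_t|\le\theta+2$ at all times.

Given the past, we can couple $y_t$ over one block with the walk of Lemma~\ref{lem:parity}, with failure probability at most $(T+1)\eta=|\beta|/8$. Blocks have even length, so all probes occur at the same parity. After fixing the sign of $\beta$ accordingly, the increment of $S_t$ over each block has conditional mean within $|\beta|/2$ of $\beta$. By the Azuma--Hoeffding inequality, $|S_N|\ge J|\beta|/4$ with probability at least $1-e^{-J\beta^2/32}$. The second coordinate of $u_N=-Xq$ then has size at least $|\beta|\sqrt{\eta J}/8-1$. Since $T$, $1/\eta$ and $1/|\beta|$ are at most $e^{C\theta}$, the theorem follows for large $C_1$.
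\end{proof}

\begin{corollary}
Let $m\ge2$ and $N\ge Cm$. For every $\theta\ge1$ there is $X\in\R^{m\times N}$ with unit columns such that \eqref{eq:onebit} with $w=0$ satisfies $\E\|Xq\|_2^2\gtrsim m\log(N/m)$.
\end{corollary}

\begin{proof}
If $\theta\le\log(N/m)/(2C_1)$, Theorem~\ref{thm:onebit} gives $\E\|Xq\|_2^2\gtrsim\sqrt{Nm}\ge m\log(N/m)$. Otherwise $\theta\ge2$, and we use each standard basis vector at least $\lfloor N/m\rfloor$ times. Each update $y\mapsto y'$ of a coordinate satisfies
\[
\E(y'^2\mid y)=y^2+1-2y\clip_1(y/\theta)\ge(1-2/\theta)y^2+1.
\]
So each final coordinate has second moment at least $c\min\{\theta,N/m\}\gtrsim\log(N/m)$.
\end{proof}

With $\theta$ of order $\log N$, the Gaussian domination proved in \cite{ZS} gives mean square error $O(m\log N)$ for unit columns and $\|w\|_\infty<\frac12$. When $m\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the corollary shows that no other damping improves on this by more than a constant factor.

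\begin{thebibliography}{99}
\bibitem{AA} I.~Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.
\bibitem{ALS} R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{STOC}, pages 14--20, 2021.
\bibitem{ADMR} D.~Arbour, D.~Dimmery, T.~Mai, and A.~B. Rao. Online discrepancy minimization via persistent self-balancing walks. arXiv:2102.02765v1, 2021.
\bibitem{BDGL} N.~Bansal, D.~Dadush, S.~Garg, and S.~Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. \emph{Theory of Computing}, 15:1--27, 2019.
\bibitem{QuIP} J.~Chee, Y.~Cai, V.~Kuleshov, and C.~De~Sa. QuIP: 2-bit quantization of large language models with guarantees. In \emph{NeurIPS}, 2023.
\bibitem{DM} R.~Dwivedi and L.~Mackey. Kernel thinning. \emph{Journal of Machine Learning Research}, 25, 2024.
\bibitem{GPTQ} E.~Frantar, S.~Ashkboos, T.~Hoefler, and D.~Alistarh. GPTQ: accurate post-training quantization for generative pre-trained transformers. arXiv:2210.17323, 2022.
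\bibitem{KRR} J.~Kulkarni, V.~Reis, and T.~Rothvoss. Optimal online discrepancy minimization. In \emph{STOC}, pages 1832--1840, 2024.
\bibitem{LSS} Y.~P. Liu, A.~Sah, and M.~Sawhney. A Gaussian fixed point random walk. In \emph{ITCS}, pages 101:1--101:10, 2022.
\bibitem{LS} E.~Lybrand and R.~Saab. A greedy algorithm for quantizing neural networks. \emph{Journal of Machine Learning Research}, 22(156), 2021.
\bibitem{Rei} P.~Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Physics Reports}, 361:57--265, 2002.
\bibitem{SZZ} R.~Saab, H.~Zhang, and S.~Zhang. Lower bounds on layerwise calibration error in post-training neural-network weight quantization. arXiv:2612.31837, 2026.
\bibitem{ZS} H.~Zhang and R.~Saab. Unified stochastic framework for neural network quantization and pruning. arXiv:2412.18184, 2024.
\bibitem{ZZCS} H.~Zhang, S.~Zhang, I.~Colbert, and R.~Saab. Provable post-training quantization: theoretical analysis of OPTQ and Qronos. arXiv:2508.04853, 2025.
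\bibitem{SPFQ} J.~Zhang and R.~Saab. SPFQ: a stochastic algorithm and its error analysis for neural network quantization. arXiv:2309.10975, 2023.
\bibitem{ZZS} J.~Zhang, Y.~Zhou, and R.~Saab. Post-training quantization for neural networks with provable guarantees. \emph{SIAM Journal on Mathematics of Data Science}, 5(2):373--399, 2023.
\end{thebibliography}

\appendix
\section{Tails of the Stationary Law}\label{app:bias}
\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Put $\mu=n\tau$, $\nu=n-\mu$ and $R=g\sqrt n$. The condition $\tau\in\mathcal I_g$ says that
\begin{equation}\label{eq:odds}
1+100/g^2\le\nu/\mu\le1+200/g^2.
\end{equation}
In particular $n/802\le\mu\le n/2$. For large $C_0$ we have $100\le R\le\mu/10$ and $\nu-\mu\ge3$. The chain \eqref{eq:urn} is a birth-and-death chain, so detailed balance gives
\begin{equation}\label{eq:balance}
\frac{\pi(j+1)}{\pi(j)}=\frac{\mu(n-j)+\nu(-j)_+}{\nu(j+1)+\mu(j+1-n)_+},\qquad j,j+1\in S.
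\end{equation}
Since $\E Y=0$ by Lemma~\ref{lem:mix},
\begin{equation}\label{eq:tails}
-\E\clip_g(Y)=\E(Y-g)_+-\E(-Y-g)_+.
\end{equation}
We first compare the two terms, and then bound the first from below.

\smallskip
\noindent\emph{Step 1: the right tail is heavier.}
Let $j_*$ be the state in $[\mu,\mu+1)$. If $k\ge0$ and $j_*-k\in S$, then $j_*+k<2\mu+3\le n$. For such $k$, put $r_k=\pi(j_*+k)/\pi(j_*-k)$. For $k\ge1$ and $t=k-\frac12$, \eqref{eq:balance} gives
\[
\frac{r_k}{r_{k-1}}\ge\frac{P_k}{P'_k},\qquad P_k=\frac{(n-j_*+\frac12)^2-t^2}{\nu^2},\qquad P'_k=\frac{(j_*+\frac12)^2-t^2}{\mu^2}.
\]
Both quantities are positive, with $P_k\ge1-1/\mu-t^2/\nu^2$ and $P'_k\le1+4/\mu-t^2/\mu^2$. By \eqref{eq:odds},
\[
\frac1{\mu^2}-\frac1{\nu^2}=\frac{n(\nu-\mu)}{\mu^2\nu^2}\ge\frac{\nu/\mu-1}{\mu n}\ge\frac{100}{\mu R^2}.
\]
Therefore
\begin{equation}\label{eq:gap}
P_k-P'_k\ge\frac1\mu\Bigl(\frac{100t^2}{R^2}-5\Bigr).
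\end{equation}

Let $k_0=\lceil R\rceil$. For $k\le k_0$ we have $\frac12\le P_k\le2$, and so
\[
\log\frac{P_k}{P'_k}\ge\frac{P_k-P'_k}{P_k}\ge\frac1\mu\Bigl(\frac{50t^2}{R^2}-10\Bigr).
\]
Since $r_0=1$ and $\sum_{k=1}^{k_0}(k-\frac12)^2\ge k_0^3/4\ge k_0R^2/4$, we get $\log r_{k_0}\ge5k_0/(2\mu)\ge2/\sqrt n$. By \eqref{eq:gap}, $r_k$ is nondecreasing for $k\ge k_0$.

Every state contributing to $\E(-Y-g)_+$ has the form $j_*-k$ with $k\ge k_0$. Its partner $j_*+k$ is at least as far from $\mu$, and has at least $e^{2/\sqrt n}$ times its probability. Hence $\E(-Y-g)_+\le e^{-2/\sqrt n}\,\E(Y-g)_+$, and \eqref{eq:tails} gives
\begin{equation}\label{eq:step1}
-\E\clip_g(Y)\ge n^{-1/2}\,\E(Y-g)_+.
\end{equation}

\smallskip
\noindent\emph{Step 2: the size of the right tail.}
By \eqref{eq:balance}, $\pi$ is largest at the state $j_0\in(\mu+\tau-1,\mu+\tau]$, so $\pi(j_0)\ge1/(n+2)$. Let $j_1$ be the state in $[\mu+R+1,\mu+R+2)$. A state $j=\mu+d$ with $j_0<j\le j_1$ has $0<d<R+2$, and
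\[
\log\frac{\pi(j-1)}{\pi(j)}\le\log\frac{1+d/\mu}{1-d/\nu}\le\frac d\mu+\frac d\nu+\frac{2d^3}{\mu^3}.
\]
In the last step, the quadratic terms of the two logarithms have nonpositive sum because $\mu\le\nu$. The values of $d$ sum to at most $(R+3)^2/2\le n(g^2+1)/2$. By \eqref{eq:odds},
\[
\frac1\mu+\frac1\nu=\frac1n\Bigl(4+\frac{(\nu-\mu)^2}{\mu\nu}\Bigr)\le\frac1n\Bigl(4+\frac C{g^4}\Bigr).
\]
Summing over $j$, and using $g\ge\frac12$ and $R^4/n^3=g^4/n\le1$, we obtain
\[
\log\frac{\pi(j_0)}{\pi(j_1)}\le\Bigl(2+\frac C{g^4}\Bigr)(g^2+1)+\frac{CR^4}{n^3}\le2g^2+C.
\]
At $j_1$ we have $Y-g\ge n^{-1/2}$. Thus $\E(Y-g)_+\gtrsim n^{-3/2}e^{-2g^2}$, and \eqref{eq:step1} completes the proof.
\end{proof}

\end{document}
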